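# Provable Compositional Generalization from Disconnected Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Object-centric autoencoders generalize to unseen combinations of objects if their decoder is suitably structured and their encoder is trained to invert it on recombined slots. In existing theory, this consistency loss only corrects the encoder, while the decoder is identified from a connected training support. We ask what the loss itself forces on the decoder, and find that the answer depends on how slots are recombined. If every slot keeps its position, generalization is guaranteed exactly when a jigsaw percolation process, started from the training set, fills the latent space. If slots are drawn from a common pool, the loss identifies objects even for stochastic, discontinuous encoders and without Jacobian constraints. It then generalizes whenever labelled data would determine the generator. For $K$ objects with $M$ latents each, observed on random patches of width $\delta$, the first scheme needs $\Theta(\delta^{-KM}/\log^{K-1}(1/\delta))$ patches and the second $\Theta(\delta^{-M}\log(1/\delta))$.

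## 1 Introduction

A learner cannot see every combination of objects, and the combinations it does see need not form a connected set. A collection of short recordings, for example, shows small variations of many unrelated scenes. The same object appears in several recordings, but no path through the data leads from one to another.

Current guarantees do not cover such data. Wiedemer et al. (2024) prove compositional generalization in two stages. Reconstruction on a convex support identifies an additive decoder, and their *compositional consistency loss* then teaches the encoder to invert it. Related results replace convexity by connectedness (Lachapelle et al., 2023; Brady et al., 2025; Matthes et al., 2026). On a disconnected support, reconstruction lets the model represent one object in several incompatible ways.

However, the consistency loss also restricts the decoder, since it cannot vanish if different recombined codes produce the same image. This suggests a question: **what does compositional consistency identify that reconstruction does not?**

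We answer it for two ways of recombining slots. For the loss as originally defined, we determine exactly which scenes are guaranteed to be handled correctly (Thm. 1). We then let a recombined scene take its slots from a common pool, so that it may contain two versions of the same object. These scenes look implausible, but they force the model to give each object a single code. The unlabelled problem then reduces to the labelled one (Thm. 2). On random data, the two schemes differ by a factor exponential in the number of objects (Thm. 3).

**Notation.** We write $[K]=\{1,\dots,K\}$ and assume $K\ge2$. The projection of a set $B$ onto slot $k$ is $B_k$. A *box* is a set of the form $B_1\times\dots\times B_K$, whose factors need not be connected. Absolute continuity is written $\mu\ll\lambda$.

## 2 Problem Setup

Scenes are produced by an injective Borel generator
$$f(z)=\sum_{k=1}^K\varphi_k(z_k)\in\mathbb R^N,\qquad z\in\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_K,$$
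where each $\mathcal Z_k\subseteq\mathbb R^M$ is Borel. Training latents have law $p$ with support $\mathcal Z^S$, and $\mathcal X^S=f(\mathcal Z^S)$. A subset of $\mathcal Z$ is *slot-supported* if it projects onto every $\mathcal Z_k$. Some of our results use the conditions of Brady et al. (2023).

**Definition 1 (Generator conditions).** The generator is *smooth* if each $\mathcal Z_k$ is compact and convex with nonempty interior, each $\varphi_k$ is $C^1$ on $\mathbb R^M$, and $Df$ has rank $KM$ on $\mathcal Z$. A map is *compositional* at a point if each row of its Jacobian is supported in one slot. It is *irreducible* there if, for each slot, the nonzero rows supported in that slot cannot be split into two nonempty sets whose ranks add up to their joint rank.

Consider an encoder $\hat g:\mathbb R^N\to\mathbb R^{KM}$ and an additive decoder $\hat f(c)=\sum_j\hat\varphi_j(c_j)$. We call $c_j$ a *code* and $\hat\varphi_j(c_j)$ its *render*. The losses of Wiedemer et al. (2024) are
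$$\mathcal L_{\rm rec}=\mathbb E_{z\sim p}\|\hat f(\hat g(f(z)))-f(z)\|^2,\qquad \mathcal L_{\rm cons}=\mathbb E_{c\sim q}\|\hat g(\hat f(c))-c\|^2,$$
where $q$ has support $\mathcal Z'=\hat g_1(\mathcal X^S)\times\dots\times\hat g_K(\mathcal X^S)$. We call this recombination *ordered*, because each code stays in its slot.

**Definition 2 (Admissibility and generalization).** An additive $C^1$ autoencoder is *admissible* if $\hat f$ is compositional on $\hat g(\mathcal X^S)$ and $\mathcal L_{\rm rec}=\mathcal L_{\rm cons}=0$. It *slot-identifies* $z$ on a box $B$ if there are a permutation $\sigma$ and injective maps $h_k$ on $B_k$ such that
$$\hat g_{\sigma(k)}(f(z))=h_k(z_k)\quad\text{and}\quad \hat f(\hat g(f(z)))=f(z)\qquad\text{for all }z\in B,\ k\in[K].$$
It *generalizes compositionally* if this holds for $B=\mathcal Z$.

By continuity, the two losses vanish exactly when $\hat f\circ\hat g=\mathrm{id}$ on $\mathcal X^S$ and $\hat g\circ\hat f=\mathrm{id}$ on $\mathcal Z'$. Disconnected data raise two challenges.

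**Challenge 1: Agreement.** On one connected part of the support, reconstruction determines the render of object $k$ only as $\varphi_k(z_k)+t_k$, with *offsets* satisfying $\sum_kt_k=0$. The offsets describe, for instance, how the slots divide a static background. Another part may use other offsets and another slot order. Codes from different parts then no longer add up to a correct image.

**Challenge 2: Efficiency.** Covering one slot at resolution $\delta$ takes about $\delta^{-M}$ cells, while covering $\mathcal Z$ takes about $\delta^{-KM}$. We would like agreement to be forced by an amount of data close to the former.

## 3 Compositional Generalization in Theory

We treat the two recombination schemes in turn and then compare them. All proofs are in App. A.

### 3.1 Decoder Generalization via Ordered Consistency

A *patch* is the closure of a nonempty connected open subset of $\mathbb R^{KM}$ contained in $\mathcal Z$. The *hull* of a set is the product of its slot projections.

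**Definition 3 (Jigsaw process).** Start from the hulls of finitely many patches. While two boxes intersect, replace them by the hull of their union. The remaining boxes are called *terminal*.

The outcome does not depend on the order of merges. Two groups of patches merge when they overlap in every slot, possibly through different pairs of patches. This is jigsaw percolation (Brummitt et al., 2015) with one graph per slot.

**Theorem 1 (Exact range of ordered consistency).** *Let $\mathcal Z^S$ be a finite union of patches. Let $f$ be a smooth generator that is compositional and irreducible on $\mathcal Z^S$.*

1. *Every admissible autoencoder slot-identifies $z$ on every terminal box.*
2. *For each $z^*\in\mathcal Z$ outside the terminal boxes, some admissible autoencoder fails to reconstruct $f(z^*)$ and has $f(z^*)\notin\hat f(\mathcal Z')$. Its slots can share a single function $\hat\varphi$.*

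*Hence all admissible autoencoders generalize compositionally if and only if the jigsaw process ends in the box $\mathcal Z$. In that case the maps $h_k$ are $C^1$ diffeomorphisms onto their images.*

A convex slot-supported set with interior, as treated by Wiedemer et al. (2024), is the case in which no merge is needed. Two examples with $K=2$ and $M=1$ show what else can happen.

* In $[0,3]^2$, take $[0,1]^2$, $[1,2]^2$, $[2,3]\times[0,\frac12]$ and $[0,\frac12]\times[2,3]$. The support has three components, none of them slot-supported. Nevertheless, the process fills the square.
* In $[0,5]^2$, take the *pinwheel* $[0,3]\times[0,1]$, $[4,5]\times[0,3]$, $[2,5]\times[4,5]$, $[0,1]\times[2,5]$. It is slot-supported, and its projections overlap in both slots. But the four boxes are disjoint, so nothing outside the training set is guaranteed.

### 3.2 Decoder Generalization via Pooled Consistency

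We now drop the conditions of Def. 1. We assume only that the slot marginals $p_k$ of $p$ have no atoms and that
$$p\ll p^\otimes:=p_1\otimes\dots\otimes p_K.$$
Every $p$ with a density qualifies.

The decoder is $\hat f(c)=\sum_{j=1}^K\hat\varphi(c_j)$, with one shared Borel function $\hat\varphi:\mathbb R^{\hat M}\to\mathbb R^N$. The encoder $\hat g$ is any Markov kernel, so it may be random and discontinuous. Losses include an expectation over its randomness. Let $\mu$ be the law of the training codes $c\sim\hat g(f(z))$, where $z\sim p$. The *pool* $\nu$ is the law of a uniformly chosen entry of $c$.

**Definition 4 (Pooled consistency).** For a law $q$ on code tuples, let
$$\mathcal L(q)=\mathbb E_{c\sim q}\,\mathbb E_{\tilde c\sim\hat g(\hat f(c))}\min_{\pi}\sum_j\|\tilde c_{\pi(j)}-c_j\|^2,$$
where $\pi$ ranges over permutations. We write $\mathcal L_{\rm pool}$ when $q=\nu^{\otimes K}$. We write $\mathcal L_{\rm one}$ when $q$ draws $c\sim\mu$ and replaces one uniformly chosen entry by an independent draw from $\nu$.

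To see why pooling helps, suppose two parts of the data share a range of values of object $k$, but use offsets $t\ne t'$. For $a\ne a'$ in that range,
$$\big(\varphi_k(a)+t\big)+\big(\varphi_k(a')+t'\big)=\big(\varphi_k(a')+t\big)+\big(\varphi_k(a)+t'\big).\tag{1}$$
The two sides use different pairs of codes, so no encoder can recover both. Thus overlap in a *single* object already forces agreement on that object.

Our theorem uses one condition each on the generator, the model and the data.

**Definition 5 (Resolvability, capacity, determination).**

* The generator is *resolvable* if, on some set of full $p^\otimes\otimes p^\otimes$ measure, the double exposure $f(z)+f(z')$ determines all the unordered pairs $\{z_k,z'_k\}$.
* The autoencoder has *limited capacity* if $\mu\ll\nu^{\otimes K}$.
* The law $p$ is *determining* if Borel functions with $\sum_kt_k(z_k)=0$ $p$-almost surely must each be $p_k$-almost surely constant.

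The last condition is needed even with labels. If it fails, the components $\varphi_k$ and $\varphi_k+t_k$ produce the same training pairs $(z,f(z))$, yet their sums differ on a set of positive $p^\otimes$ measure. Sec. 4 gives simple criteria for all three conditions. In particular, capacity is automatically limited for a smooth generator, a density $p$, and a locally Lipschitz decoder with $\hat M=M$.

**Theorem 2 (Pooled consistency replaces labels).** *Let $f$ be resolvable, and let the autoencoder have limited capacity. Suppose $\mathcal L_{\rm rec}=0$, and that $\mathcal L_{\rm one}=0$ or $\mathcal L_{\rm pool}=0$. Then there are Borel maps $h_k$, each injective on a set of full $p_k$ measure, with the following properties. Write $h(z)=(h_1(z_1),\dots,h_K(z_K))$.*

1. *For $p$-almost every $z$, the encoder almost surely maps $f(z)$ to a reordering of $h(z)$.*
2. *If $p$ is determining, each $\hat\varphi\circ h_k-\varphi_k$ is almost surely constant, and $\hat f(h(z))=f(z)$ for $p^\otimes$-almost every $z$.*
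3. *If $p$ is determining and $\mathcal L_{\rm pool}=0$, then part 1 holds for $p^\otimes$-almost every $z$.*

Part 1 gives slot identifiability with no condition on the shape of the support. Parts 2 and 3 together give compositional generalization, up to null sets and the order of the slots, neither of which the loss can detect. The pinwheel is determining (Prop. 4), so pooling succeeds where ordered recombination fails.

### 3.3 Putting it All Together

Let $\mathcal Z=[0,1]^{KM}$, and draw centres $\xi^1,\dots,\xi^n$ independently and uniformly from $\mathcal Z$. Let $p$ be uniform on the union of the patches $\{z\in\mathcal Z:\|z-\xi^i\|_\infty\le\delta/2\}$.

Take a smooth, compositional and irreducible generator with the following property:

**(S)** A sum $\sum_{i=1}^{2K}\varphi_{k_i}(a_i)$ of any $2K$ objects determines the multiset $\{(k_i,a_i)\}_i$.

Such generators exist, and both schemes can reach zero loss for them (Prop. 4 and App. A.2).

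**Theorem 3 (Data requirements).** *There are constants $C_1,C_2>0$, depending only on $K$ and $M$, for which each statement below holds with probability tending to one as $\delta\to0$. Put*
$$n_{\rm ord}=\frac{\delta^{-KM}}{\log^{K-1}(1/\delta)},\qquad n_{\rm pool}=\delta^{-M}\log(1/\delta).$$

1. *If $n\ge C_2n_{\rm ord}$, all admissible autoencoders generalize compositionally. If $n\le C_1n_{\rm ord}$, some do not.*
2. *If $n\ge C_2n_{\rm pool}$, all autoencoders with $\hat M=M$, locally Lipschitz $\hat\varphi$ and $\mathcal L_{\rm rec}=\mathcal L_{\rm pool}=0$ generalize to Lebesgue-almost all of $\mathcal Z$, in the sense of Thm. 2. If $n\le C_1n_{\rm pool}$, the training set is not even slot-supported.*

Ordered consistency therefore generalizes from a vanishing fraction of $\mathcal Z$, but that fraction is only polylogarithmically small. Up to a constant factor, pooled consistency generalizes as soon as every value of every object has been seen.

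## 4 Compositional Generalization in Practice

We now examine the assumptions of Thm. 2 and relate its loss to existing implementations.

**Proposition 4 (Checking the assumptions).** *Let $f$ be smooth and let $p$ have a density.*

1. *Capacity is limited if $\hat M=M$ and $\hat\varphi$ is locally Lipschitz. For any $\hat M$, it is limited if the total correlation $\mathrm{KL}(\mu\,\|\,\mu_1\otimes\dots\otimes\mu_K)$ is finite.*
2. *The law $p$ is determining if its density is positive on a relatively open, slot-supported subset of $\mathcal Z$.*
3. *Under (S), $f$ is resolvable, and some autoencoder with $\hat M=M$ and a $C^1$ decoder has $\mathcal L_{\rm rec}=\mathcal L_{\rm pool}=0$.*
4. *For large enough $N$, some compositional and irreducible polynomial generator satisfies (S). Whenever $N>4KM$, arbitrarily small polynomial perturbations of the $\varphi_k$ give (S).*

**Compositionality.** Wiedemer et al. (2024) point out that penalizing the decoder's Jacobian does not scale to large models. Thm. 2 needs no such penalty. It covers ReLU decoders, as well as generators whose objects overlap additively.

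**Resolvability.** Suppose the objects occupy disjoint sets of pixels. Then resolvability is necessary for a correct model to reach zero pooled loss. Indeed, if $\hat\varphi\circ h_k-\varphi_k$ is constant and $\mathcal L_{\rm pool}=0$, fixing $K-2$ typical codes shows that $\varphi_k(a)+\varphi_k(a')$ determines $\{a,a'\}$ almost surely. A double exposure reveals each of these $K$ sums. So for such generators and determining data, if one zero-loss model recovers the objects up to constant offsets, every zero-loss model of limited capacity does.

**Compositional Consistency.** The implementation of Wiedemer et al. (2024) takes each slot from one of two training images and uses Hungarian matching. Suppose the encoder returns its slots in uniformly random order, as randomly initialized Slot Attention does (Locatello et al., 2020). With positive probability, this sampler takes exactly one slot from the second image. Its loss is therefore at least a positive multiple of $\mathcal L_{\rm one}$, and parts 1 and 2 of Thm. 2 apply to it.

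Those authors also suggest filtering out implausible recombinations, such as intersecting objects. Eq. 1 gives a reason for caution, since scenes with two nearby versions of an object are the ones that expose inconsistent codes.

## 5 Related Work

**Theoretical Analyses of Compositional Generalization.** The local step in Thm. 1 is due to Brady et al. (2023). Extrapolation from one connected support to its hull is due to Lachapelle et al. (2023) and Wiedemer et al. (2024). The former also show that the slot order can change between components of a support. Brady et al. (2025) and Matthes et al. (2026) treat richer interactions, assuming that the support and its slices are connected. Brady et al. (2026) use recombination to train the encoder once the decoder is identified. Dong and Ma (2023) study extrapolation of additive models from labelled data. We know of no earlier exact support criterion for the unsupervised problem, and no earlier result in which consistency identifies the decoder.

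**Compositional Consistency Regularization.** Pooling is not a new training device. RemixIT (Tzinis et al., 2022) remixes estimated audio sources. Saijo and Ogawa (2023) shuffle output channels before remixing, to avoid a trivial solution, and evaluate this empirically. Our contribution is the identification guarantee. Property (S) is a Sidon-set condition, and Prop. 4(4) uses the standard power-sum and dimension-counting arguments for injective multiset embeddings (see Amir et al., 2023).

**Percolation.** Bollobás et al. (2017) and Cooley and Gutiérrez (2017) found the order of the jigsaw threshold on binomial random graphs. Our graphs are geometric. The proof of Thm. 3(1) adapts their first-moment bound and the droplet argument of Aizenman and Lebowitz (1988). The new ingredient is the equivalence in Thm. 1.

## 6 Discussion

**Extensions to Experiments.** Our results concern exact minimizers of population losses, and we report no experiments. They do not predict which loss is easier to optimize. In fact, Wiedemer et al. (2024) obtain their best Slot Attention scores with a deterministic encoder. The pinwheel would be a natural test case for separating optimization from identifiability.

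**Extensions of Theory.** We assume an additive generator and a known number of objects. A version of Thm. 2 for small positive losses would also need to constrain the encoder, which could otherwise separate the two sides of Eq. 1 by tiny rendering errors.

**Conclusion.** Compositional consistency is a source of identifiability. With ordered slots, it joins parts of the data that overlap in every object. With pooled slots, it aligns them one object at a time, and unlabelled data then generalize whenever labelled data do.

## A Definitions, Theorems, and Proofs

### A.1 Preliminaries

We use the Lusin–Souslin theorem throughout: an injective Borel map on a Borel subset of Euclidean space has a Borel image and a Borel inverse.

**Lemma 5 (Left inverse).** *For a smooth generator, some $C^1$ map $g:\mathbb R^N\to\mathbb R^{KM}$ satisfies $g\circ f=\mathrm{id}$ on $\mathcal Z$.*

*Proof.* For $z\in\mathcal Z$, choose a linear map $A$ with $A\,Df(z)$ invertible. Then $A\circ f$ has a local inverse, and $(A\circ f)^{-1}\circ A$ is $C^1$ near $f(z)$. Since $f$ is a homeomorphism on the compact set $\mathcal Z$, this map agrees with $f^{-1}$ on $f(\mathcal Z)$ near $f(z)$. Combine these maps by a partition of unity. ∎

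**Lemma 6 (Order of merges).** *The terminal boxes do not depend on the order of merges.*

*Proof.* Consider pairwise disjoint boxes such that each patch lies inside one of them. By induction, so does every box created by the process: two boxes that meet lie in the same member, and so does the hull of their union. Hence any two terminal families refine each other. ∎

**Lemma 7 (Recombining within a set).** *Let $\lambda$ be a product probability measure on $(\mathbb R^{\hat M})^K$, and let $E$ be Borel. For $\lambda$-almost every $c\in E$, a set of $c'$ of positive $\lambda$ measure satisfies $(c_S,c'_{S^c})\in E$ for all $S\subseteq[K]$.*

*Proof.* Given $c$, draw $c'$ from $\lambda$ conditioned on the dyadic cube of side $2^{-m}$ containing $c$. The probability that $(c_S,c'_{S^c})\in E$ is the conditional expectation of $1_E$ given $c_S$ and the dyadic cube of $c_{S^c}$. By martingale convergence, it tends to $1$ for almost every $c\in E$. For large $m$, all $2^K$ probabilities exceed $1-2^{-K}$, so the events hold together with positive probability. ∎

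### A.2 Ordered Consistency

*Proof of Thm. 1.* For part 1, fix an admissible autoencoder and put $H=\hat g\circ f$. Let $\sigma$ be a permutation, and let $t_1,\dots,t_K\in\mathbb R^N$ sum to zero. Call a box $B$ *solved with $(\sigma,t)$* if, for each $k$ and $a\in B_k$, some code $h_k(a)\in\mathcal Z'_{\sigma(k)}$ satisfies
$$\hat\varphi_{\sigma(k)}(h_k(a))=\varphi_k(a)+t_k,\qquad \operatorname{im}D\hat\varphi_{\sigma(k)}(h_k(a))=\operatorname{im}D\varphi_k(a).\tag{2}$$

**Step 1. The hull of a patch is solved.** Let the patch be the closure of the connected open set $U$. On $U$ we have $D\hat f(H)\,DH=Df$, so $DH$ is invertible. Thus $\mathbb R^{KM}=\bigoplus_jW_j$, where $W_j$ is the $M$-dimensional row space of $DH_j$.

Since $\hat f$ is compositional, each row of $Df$ lies in some $W_j$. The nonzero rows supported in slot $k$ span the $k$-th coordinate block. By irreducibility they all lie in the same $W_j$, which therefore equals that block. Call its index $\sigma(k)$. The finitely many sets on which $\sigma$ takes a given value are closed in $U$, so $\sigma$ is constant.

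It follows that $\partial_lH_{\sigma(k)}=0$ for $l\ne k$, and
$$D\hat\varphi_{\sigma(k)}(H_{\sigma(k)}(z))\,\partial_kH_{\sigma(k)}(z)=D\varphi_k(z_k).$$
Hence $\hat\varphi_{\sigma(k)}(H_{\sigma(k)}(z))-\varphi_k(z_k)$ is a constant $t_k$ on $U$. Reconstruction gives $\sum_kt_k=0$. These identities extend to the patch by continuity. They imply Eq. 2, because $D\varphi_k$ has rank $M$.

**Step 2. Solved boxes are slot-identified.** For $z$ in a solved box, define $c$ by $c_{\sigma(k)}=h_k(z_k)$. Then $c\in\mathcal Z'$ and $\hat f(c)=f(z)$, so consistency gives $H(z)=c$. Each $h_k$ is injective by Eq. 2, since $\varphi_k$ is.

**Step 3. Solved boxes merge.** Let boxes solved with $(\sigma,t)$ and $(\sigma',t')$ share a point $z$. By Step 2, both assign it the tuple $H(z)$. The spaces $\operatorname{im}D\varphi_k(z_k)$ are distinct, so the second identity in Eq. 2 gives $\sigma=\sigma'$. The first then gives $t=t'$. Being solved with $(\sigma,t)$ is a condition on each slot separately, so the hull of the union is solved. Induction proves part 1.

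If $\mathcal Z$ is solved, each $h_k$ is a slice of the $C^1$ map $H_{\sigma(k)}$. Differentiating Eq. 2 in the interior of $\mathcal Z_k$ and using continuity shows that $Dh_k$ is invertible on $\mathcal Z_k$.

**Step 4. Choosing offsets.** For part 2, let $B^1,\dots,B^m$ be the terminal boxes, which are compact and disjoint. Take rationally independent reals $\beta_{i,k}$ and a vector $e\ne0$. For $w\in[m]^K$, set
$$t_{i,k}=\Big(\beta_{i,k}-\frac1K\sum_l\beta_{i,l}\Big)e,\qquad u(w)=\sum_kt_{w_k,k},\qquad B^w=\prod_kB^{w_k}_k.$$
Constant words have $u(w)=0$.

Suppose $u(w)=u(w')$. By rational independence, $1[w_k=i]-1[w'_k=i]$ does not depend on $k$, for any $i$. So either $w=w'$ or both words are constant.

Scale $e$ until all nonzero differences $u(w)-u(w')$ are longer than the diameter of $f(\mathcal Z)$. The compact sets $X_w=f(B^w)+u(w)$ are then pairwise disjoint, and none contains $f(z^*)$.

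**Step 5. Building the autoencoder.** Choose $v_{i,k}\in\mathbb R^M$ so that the sets $\mathcal Z_k+v_{i,k}$ are pairwise disjoint, and put $v(w)=(v_{w_k,k})_k$. Using cutoff functions and Lem. 5, choose $C^1$ maps with
$$\hat\varphi(a+v_{i,k})=\varphi_k(a)+t_{i,k}\quad\text{for }a\text{ near }\mathcal Z_k,$$
$$\hat g(x)=g(x-u(w))+v(w)\quad\text{for }x\text{ near }X_w.$$
A training latent $z\in B^i$ receives the tuple $z+v(i,\dots,i)$. There the decoder has value $f(z)$ and Jacobian $Df(z)$, so it reconstructs and is compositional.

Moreover, $\mathcal Z'=\bigcup_w(B^w+v(w))$. For $z\in B^w$, the tuple $z+v(w)$ decodes to $f(z)+u(w)\in X_w$ and is re-encoded correctly. The autoencoder is therefore admissible. This construction does not involve $z^*$, so admissible autoencoders always exist.

Finally, alter $\hat g$ near $f(z^*)$, away from every $X_w$, so that it outputs the codes of a training image. This proves part 2. The equivalence follows because disjoint nonempty compact boxes can cover the connected set $\mathcal Z$ only if there is just one. ∎

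*Remark.* If the encoder may be discontinuous, Steps 4 and 5 also apply to the partition of $\mathcal Z$ obtained by cutting $\mathcal Z_1$ in two. The second code then depends on $z_1$. For such encoders, ordered consistency fails to identify slots even when $\mathcal Z^S=\mathcal Z$.

### A.3 Pooled Consistency

*Proof of Thm. 2.* Put $\lambda=\nu^{\otimes K}$. Since $\mu\ll\lambda$, the sampling law of $\mathcal L_{\rm one}$ is absolutely continuous with respect to $\lambda$. So $\mathcal L_{\rm one}=0$ in either case. Each $\varphi_k$ is injective, so the law of $\varphi_k(z_k)$ has no atoms.

**Step 1. Consequences of zero loss.** Let $\Gamma$ consist of all $y\in(\mathbb R^N)^K$ such that the encoder, applied to $\sum_jy_j$, almost surely returns codes whose renders are a reordering of $y$. This set is Borel and invariant under reordering. Two elements of $\Gamma$ with the same sum are reorderings of each other. The renders of a tuple sampled for $\mathcal L_{\rm one}$ lie in $\Gamma$ almost surely.

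By Fubini's theorem, we can fix $c_2,\dots,c_K$ so that the encoder almost surely recovers $(c_1,\dots,c_K)$ up to order, for $\nu$-almost every $c_1$. Thus $\hat\varphi$ is injective on a Borel set of full $\nu$ measure. Let $\psi$ be a Borel left inverse on that set. Each training code has law at most $K\nu$, so $c_j=\psi(\hat\varphi(c_j))$ almost surely.

**Step 2. Renders are sums of objects, up to countably many offsets.** Let $E$ be the set on which $d\mu/d\lambda>0$ and $\hat f(c)\in f(\mathcal Z)$. Then $\mu(E)=1$, and $\mu$ and $\lambda$ have the same null subsets of $E$. Define $\zeta=f^{-1}\circ\hat f$ on $E$. Reconstruction gives $z=\zeta(c)$ almost surely, so $\zeta$ maps $\mu$ to $p$.

Let $\mathcal D$ be the set of pairs $(c,c')$ whose $2^K$ recombinations all lie in $E$. Exchanging $c_j$ with $c'_j$ preserves $\mathcal D$, the measure $\lambda\otimes\lambda$, and the sum $\hat f(c)+\hat f(c')$. Recall that $p\ll p^\otimes$. For almost every pair in $\mathcal D$, the map $\zeta\times\zeta$ therefore sends the pair and all $K$ exchanged pairs into the set on which $f$ is resolvable.

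Take such a pair, and write $z=\zeta(c)$, $z'=\zeta(c')$ and $d_k=\varphi_k(z_k)-\varphi_k(z'_k)$. Let $w^j$ be the image under $\zeta$ of $c'$ with its $j$-th entry replaced by $c_j$. Resolvability gives $w^j_k\in\{z_k,z'_k\}$. With $T_j=\{k:w^j_k\ne z'_k\}$, we get
$$\hat\varphi(c_j)-\hat\varphi(c'_j)=f(w^j)-f(z')=\sum_{k\in T_j}d_k.\tag{3}$$
Summing over $j$ gives $\sum_k(n_k-1)d_k=0$, where $n_k=|\{j:k\in T_j\}|$. Under $p^\otimes\otimes p^\otimes$, a fixed nontrivial combination of the $d_k$ vanishes with probability zero, as one sees by conditioning on all variables except one $z_k$. So for almost every pair in $\mathcal D$, the possibly empty sets $T_j$ partition $[K]$. Call these pairs *good*.

By Lem. 7, $\mu$-almost every $c$ forms a good pair with a set of $c'$ of positive $\mu$ measure. An infinite i.i.d. sample from $\mu$ almost surely contains such a partner. By Fubini's theorem, one fixed sequence contains a partner for $\mu$-almost every $c$. Applying Eq. 3 with the first partner in this sequence gives
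$$\hat\varphi(c_j)=\sum_{k\in T_j}\varphi_k(z_k)+\tau_j\quad\text{almost surely},\tag{4}$$
where the random variable $\theta=(T_j,\tau_j)_{j\in[K]}$ takes only countably many values.

**Step 3. An object's render does not depend on its context.** Fix $k$. Let $J$ be the slot with $k\in T_J$, and let $J'$ be the smallest other index. Write $a=z_k$, and call $s=((z_l)_{l\ne k},\theta)$ the *context*. Since $\theta$ is countably valued, the law $\kappa$ of $(a,s)$ satisfies
$$\kappa\ll p_k\otimes\beta,\qquad \beta=\Big(\bigotimes_{l\ne k}p_l\Big)\otimes\operatorname{law}(\theta).$$
Let $F$ be the set on which its density is positive.

By Eq. 4, slot $J$ renders $\varphi_k(a)+b(s)$, where $b(s)=\sum_{l\in T_J\setminus\{k\}}\varphi_l(z_l)+\tau_J$. The $K-2$ slots other than $J$ and $J'$ render a tuple $r(s)$ that depends only on $s$. Put
$$Y(a,s,a',s')=\big(\varphi_k(a)+b(s),\ \varphi_k(a')+b(s'),\ r(s')\big).$$
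Given two independent training scenes, the sampler of $\mathcal L_{\rm one}$ has probability $K^{-2}$ of replacing slot $J'$ of the second by slot $J$ of the first. Hence $Y\in\Gamma$ holds $\kappa\otimes\kappa$-almost surely.

Exchanging $a$ and $a'$ preserves both $(p_k\otimes\beta)^{\otimes2}$ and the sum of the entries of $Y$. Consider quadruples with $\{a,a'\}\times\{s,s'\}\subseteq F$. For almost all of them, $Y(a,s,a',s')$ and $Y(a',s,a,s')$ both lie in $\Gamma$, so they are reorderings of each other. After cancelling $r(s')$, this forces $a=a'$ or $b(s)=b(s')$. The first case is null. With $F_s=\{a:(a,s)\in F\}$, we obtain
$$\iint 1[b(s)\ne b(s')]\;p_k(F_s\cap F_{s'})^2\,d\beta(s)\,d\beta(s')=0.$$

The integral then also vanishes without the square. By Fubini's theorem, for $p_k$-almost every $a$, the function $b$ is $\beta$-almost everywhere constant on $F^a=\{s:(a,s)\in F\}$. This section has positive measure, because the first marginal of $\kappa$ is $p_k$.

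Call the constant $t_k(a)$. It is measurable in $a$, being the average of $b$ over $F^a$. It is also an atom of the law of $b$ under $\beta$, so it takes countably many values. We have shown that $b(s)=t_k(z_k)$ almost surely.

**Step 4. Each slot holds exactly one object.** Fix a value of $\theta$ with $T_J\ne\{k\}$. Under $p^\otimes$, the vector $\sum_{l\in T_J\setminus\{k\}}\varphi_l(z_l)+\tau_J$ lies in the countable range of $t_k$ with probability zero. Therefore $T_J=\{k\}$ almost surely.

This holds for every $k$, so the $K$ sets $T_j$ are the $K$ singletons. Define $h_k=\psi\circ(\varphi_k+t_k)$. Then part 1 holds, and almost surely
$$\hat\varphi(h_k(z_k))=\varphi_k(z_k)+t_k(z_k),\qquad \sum_kt_k(z_k)=0.\tag{5}$$

**Step 5. Injectivity.** Let $\eta$ be the law of $\varphi_k(z_k)$. By resolvability, with the other slots fixed at typical values, $y+y'$ determines $\{y,y'\}$ on a set of full $\eta\otimes\eta$ measure.

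We claim that distinct translates of $\eta$ are mutually singular. Otherwise there are $d\ne0$ and a probability measure $\eta'\ll\eta$ whose translate by $d$ is also absolutely continuous with respect to $\eta$. For $\eta'\otimes\eta'$-almost every $(y,y')$, both $(y+d,y')$ and $(y,y'+d)$ lie in the set above. They have equal sums, so $y=y'$. This is impossible because $\eta'$ has no atoms.

The translates of $\eta$ by the countably many values of $t_k$ are thus concentrated on disjoint Borel sets. Outside a null set, $\varphi_k(a)+t_k(a)$ determines $t_k(a)$, and hence $a$. By Eq. 5, $h_k$ is injective on a set of full measure.

**Step 6. Generalization.** If $p$ is determining, Eq. 5 makes the $t_k$ constants with sum zero. This proves part 2.

Each $h_k(z_k)$ has law at most $K\nu$. Hence the law of $h(z)$ under $p^\otimes$ is at most $K^K\lambda$. If $\mathcal L_{\rm pool}=0$, the encoder therefore maps $\hat f(h(z))=f(z)$ to a reordering of $h(z)$ almost surely. This proves part 3. ∎

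### A.4 Checking the Assumptions

*Proof of Prop. 4.*

**Part 1.** As in Thm. 2, we consider autoencoders with $\mathcal L_{\rm rec}=0$. With $g$ from Lem. 5, we have $z=g(\hat f(c))$ almost surely. The map $g\circ\hat f:\mathbb R^{KM}\to\mathbb R^{KM}$ is locally Lipschitz, so it sends Lebesgue null sets to null sets. Since $p$ has a density, so does $\mu$.

A law with a density is absolutely continuous with respect to the product of its marginals. The same is true of a law with finite total correlation. In both cases, $\mu_j\le K\nu$ gives $\mu\ll\nu^{\otimes K}$.

**Part 2.** Suppose $\sum_kt_k(z_k)=0$ almost surely. Each $a\in\mathcal Z_k$ lies in the projection of a relatively open box on which the density is positive. By Fubini's theorem, $t_k$ is Lebesgue-almost everywhere constant on that projection. Nonempty relatively open subsets of $\mathcal Z_k$ have positive measure, so these constants agree on overlaps. Since $\mathcal Z_k$ is connected, they are all equal.

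**Part 3.** Resolvability is immediate from (S). By padding with fixed objects, sums of $K$ objects also determine their summands. Choose disjoint translates $\mathcal Z_k+v_k$, and a $C^1$ function with $\hat\varphi(a+v_k)=\varphi_k(a)$ for $a\in\mathcal Z_k$. Then $\hat f$ is injective on lexicographically sorted tuples from $\bigcup_k(\mathcal Z_k+v_k)$. Its Borel inverse is an encoder with zero loss.

**Part 4.** Let $\Phi_k(a)\in\mathbb R^{N'}$ be supported on a block of coordinates reserved for $k$. On that block, list the sum $a_1+\dots+a_M$ and all monomials in $a$ of degree $0,\dots,2K$.

The generator $\sum_k\Phi_k(z_k)$ is smooth and compositional. The Jacobian rows of each block include the $M$ unit vectors and their sum, and any $M$ of these vectors form a basis. A split of the nonzero rows either separates these $M+1$ vectors, or leaves them all in one part of rank $M$. Either way the ranks add up to more than $M$, which proves irreducibility.

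From a sum of $2K$ objects, block $k$ gives $\sum_{i:k_i=k}\langle v,a_i\rangle^r$ for all $v$ and all $0\le r\le2K$. To compare two multisets, choose $v$ separating all their distinct points. Newton's identities then show that equal sums imply equal multisets. This proves (S).

Now consider $\varphi_k+A\Phi_k$ for $A\in\mathbb R^{N\times N'}$. If (S) fails, two different multisets satisfy $\Delta\varphi+A\,\Delta\Phi=0$, where $\Delta$ denotes the difference of their sums and $\Delta\Phi\ne0$. Fix the types of the $4K$ objects and an index $r$ with $(\Delta\Phi)_r\ne0$. Then column $r$ of $A$ is a $C^1$ function of the other columns and of the $4KM$ latent coordinates.

The bad matrices thus lie in finitely many $C^1$ images of open sets of dimension $NN'-N+4KM<NN'$. They form a null set, so there are arbitrarily small good ones. ∎

### A.5 Random Patches

*Proof of Thm. 3.* By Thm. 1, part 1 asks when the jigsaw process ends in $\mathcal Z$.

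**Step 1. Ordered lower bound.** For each $k$, join two patches if their $k$-th projections meet. These $K$ graphs are independent. A given tree on $m$ vertices appears in one of them with probability at most $\rho^{m-1}$, where $\rho=(2\delta)^M$.

Let $m_0=\lceil\log(1/\rho)\rceil$. If $n<m_0$, the patches cover a volume of at most $m_0\delta^M<1$ in each slot, so the process cannot fill $\mathcal Z$.

Otherwise, a process that ends in one box must create a box made of $m$ patches, for some $m_0\le m\le2m_0$. These patches are connected in all $K$ graphs. There are at most $m^m$ trees on $m$ vertices, so this has probability at most
$$\sum_{m=m_0}^{2m_0}\binom nm\big(m^m\rho^{m-1}\big)^K\le\rho^{-K}\sum_{m=m_0}^{2m_0}\big(en(2m_0)^{K-1}\rho^K\big)^m.$$
For $n\le C_1n_{\rm ord}$ with $C_1$ small, the last bracket is at most $e^{-2K}$. The bound is then at most $2\rho^K$, which tends to zero.

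**Step 2. Reduction to a lattice.** Divide $[0,1]^M$ into $Q=\lceil3/\delta\rceil^M$ equal cubic cells, numbered so that consecutive cells share a face. In each slot, a patch covers the cell of its centre. Patches centred in equal or consecutive cells overlap in that slot. Each centre defines a site of $[Q]^K$.

Set
$$\gamma=-\int_0^\infty\log\big(1-e^{-u^{K-1}}\big)\,du<\infty,\qquad \alpha=(2\gamma/\log Q)^{K-1}.$$
For $C_2$ large, $n\ge C_2n_{\rm ord}$ implies $n\ge2\alpha Q^K$. Adding patches cannot prevent the process from filling $\mathcal Z$. It therefore suffices to use a Poisson number of patches with mean $\alpha Q^K$. Sites are then occupied independently, each with probability $1-e^{-\alpha}$.

Call a product of intervals $\prod_kI_k\subseteq[Q]^K$ *spanned* if some sequence of merges creates a box that, for each $k$ and $i\in I_k$, includes a patch centred in cell $i$ of slot $k$. Suppose the layer of sites adjacent to one face contains an occupied site. The patch at that site meets the box in every slot, so the product extended by this layer is also spanned.

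**Step 3. Ordered upper bound.** Let $R=\lceil\log^3Q\rceil$. The cube $[R]^K$ is spanned if its corner $(1,\dots,1)$ is occupied and each of the sets
$$\{x:x_k=m+1,\ x_l\le m\text{ for }l\ne k\},\qquad 1\le m<R,\ k\in[K],$$
contains an occupied site. These sets are disjoint. Comparing a sum with the integral $\gamma$, the event has probability at least
$$(1-e^{-\alpha})\prod_{m\ge1}\big(1-e^{-\alpha m^{K-1}}\big)^K\ge(1-e^{-\alpha})\,e^{-K\gamma\alpha^{-1/(K-1)}}=(1-e^{-\alpha})\,Q^{-K/2}.$$
There are $\lfloor Q/R\rfloor^K$ disjoint translates of this cube, and their events are independent. So one translate is spanned with probability tending to one.

Also, every axis-parallel $(K-1)$-dimensional cube of side $R$ contains an occupied site, except with probability at most $KQ^Ke^{-\alpha R^{K-1}}\to0$. The spanned cube can therefore be extended layer by layer to $[Q]^K$. The resulting box is $\mathcal Z$.

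**Step 4. Pooled bounds.** If $n\ge2Q\log Q$, every cell of every slot contains a centre, except with probability at most $KQe^{-n/Q}\to0$. The relatively open set $\bigcup_i\{z\in\mathcal Z:\|z-\xi^i\|_\infty<\delta/2\}$ is then slot-supported, and $p^\otimes$ is equivalent to Lebesgue measure on $\mathcal Z$. Prop. 4 and Thm. 2 give generalization.

Conversely, divide the first slot into $Q'=\lfloor1/\delta\rfloor^M$ equal closed cubes. If $n\le\frac12Q'\log Q'$, the coupon collector theorem shows that some cube contains no centre, with probability tending to one. No patch covers the midpoint of that cube, so the training set is not slot-supported. ∎
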